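# Worst-Case Loss in the Finite Single Server Queue with Bounded Semi-Markov Service Times Known up to Order $r$

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact solution of the $M/SM/1/b$ queue uses the whole transition matrix of the server. We find how large the loss probability can be when only the joint distributions of $r\ge2$ service times, at all lags, are known to agree with a fitted model. Service times are bounded and the load is below one. The lower bounds also need one of two stated overload conditions on the fitted model.

Let $d=2\lfloor r/2\rfloor$. For a fixed, sufficiently large number of server states and at most $k\geq1$ distinct slow eigenvalues, the worst case has exact order $b^{-(d-1)/(1-d^{-k})}$. Thus $d-1$ is the best exponent valid for every fixed number of states. With no limit on the number of states the exponent is $d/2$, which is smaller for all $r\ge4$.

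## 1. Introduction

The lengths of successive IP packets are correlated [9], and hence so are their transmission times. For this reason Rusek and Papir [15] model a packet buffer by the $M/SM/1/b$ queue. They express its queue length distribution through the service time distributions and the transition matrix $T$ of the server, assumed nonsingular. Exact analyses of such queues go back to Neuts [12] and Dudin et al. [8]. Finite queues with Markov additive input are treated in [11].

An exact formula cannot be made more accurate, but one may ask whether it can work with less information. The matrix $T$ is hidden, and in practice it is fitted to low-order statistics of a trace.

It is known that second-order statistics do not determine queueing behaviour [1, 2, 10]. A similar effect was recently studied for channels with given block statistics [18]. To our knowledge, these works give no worst-case rate in $b$. Exponential loss asymptotics such as [5] concern one fixed model. Concentration inequalities such as [13] need a mixing time, which the fitted statistics do not control. Without mixing, the standard tool is the moment bound: an average of $n$ bounded $r$-wise independent variables deviates from its mean with probability $O(n^{-\lfloor r/2\rfloor})$ [16]. This is sharp for general sequences [6, 14].

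In this paper we determine how far the input of the formula of [15] can be reduced. We show that for $r\ge4$ no server with a fixed number of states comes close to the moment bound, however slowly it mixes. We also construct servers that attain the true rate. Under the assumptions of Theorems 1 and 2, the worst loss probability has order $b^{-\alpha}$ with the exponents below, where $k$ counts the slow time scales of the server.

| order $r$ | $k=1$ | $k=2$ | $k=3$ | limit in $k$ | unlimited states |
|---|---|---|---|---|---|
| 2, 3 | 2 | 4/3 | 8/7 | 1 | 1 |
| 4, 5 | 4 | 16/5 | 64/21 | 3 | 2 |
| 6, 7 | 6 | 36/7 | 216/43 | 5 | 3 |

The gap between the last two columns is the main new phenomenon. It cannot be seen from covariances.

Section 2 defines the model and reduces losses to sums along the server chain. Section 3 states and proves the bounds. Section 4 lists open questions.

## 2. Queue model

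Customers arrive at a FIFO server in a Poisson stream of rate $\lambda$. The system holds at most $b\ge3$ customers, counting the one in service. A *service model* consists of a finite irreducible stochastic matrix $T$, with stationary row vector $\pi$, and distributions $F_i$. The server states $J_t$ form a stationary chain with matrix $T$. Given this chain, the service times $S_t$ are independent with distributions $F_{J_t}$.

We fix a *reference model* $(T^\circ,\pi^\circ,F_i^\circ)$, which plays the role of the fitted one. We assume that $T^\circ$ is aperiodic, that service times lie in $(0,L]$, and that their mean $\mu$ satisfies $\rho=\lambda\mu<1$.

A model *agrees with the reference to order $r$* if $(S_{t_1},\dots,S_{t_r})$ has the same distribution in both models for all $t_1<\dots<t_r$. For a one-state reference, this means that the service times are $r$-wise independent with the prescribed marginal.

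Let $2\beta$ be the minimum of $1$ and the numbers $|1-z|$, where $z\ne1$ is an eigenvalue of $T^\circ$. An eigenvalue $z$ of $T$ is *slow* if $0<|1-z|<\beta$. Let $\mathcal C(r,m,k)$ be the class of models that agree with the reference to order $r$, have at most $m$ states, and have at most $k$ distinct slow eigenvalues. The last restriction is void for $k\ge m-1$.

The lower bounds need one of two overload conditions.

* **(A)** The peak load exceeds one: $\lambda\sum_i\pi_i^\circ\max\operatorname{supp}F_i^\circ>1$.
* **(B)** $T^\circ=\gamma I+(1-\gamma)\mathbf 1\pi^\circ$ with $0<\gamma<1$, and some $F_i^\circ$ has mean above $1/\lambda$.

Every irreducible two-state matrix with a positive second eigenvalue has the form in (B).

Let $Y_t\in\{0,\dots,b-2\}$ be the number of waiting customers when service $t$ starts. The chain $(Y_t,J_t)$ has one recurrent class, because arbitrarily many services can pass without an arrival. We take it stationary. If $\ell$ is the mean number of losses per service, the loss probability is $\ell/(1+\ell)$. By PASTA [17], it equals the stationary probability of a full system, denoted $\Phi(b)$ as in [15].

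For a model that agrees with the reference, put
$$g(i)=\frac1L\Big(\int x\,dF_i(x)-\mu\Big),\qquad G_n=\sum_{t=1}^ng(J_t).$$
Then $|g|\le1$ and $\pi g=0$. Let $N_n$ be the number of arrivals during services $1,\dots,n$.

**Lemma 1.** (i) *There are $\delta,c,C>0$, depending only on $\lambda,\mu,L$, such that $\Phi(b)\le C\,\mathbb P(G_n\ge\delta n)+Ce^{-cn}$ for $n=\lfloor(b-1)/2\rfloor$.*

(ii) *Let $\kappa>0$ and $n=\lceil2b/\kappa\rceil$. If an event $\mathcal E$ satisfies $\mathbb E[N_n\mid\mathcal E]\ge(1+\kappa)n$, then $\Phi(b)\ge\kappa\,\mathbb P(\mathcal E)/(2+\kappa)$.*

*Proof.* Let $X$ be the number of losses during the $n$ services, and let $H$ count those services that leave the system empty. Then
$$X+Y_{n+1}=Y_1+N_n-n+H.$$
Hence $X\ge(N_n-n-b)^+$. In case (ii) this gives $n\ell=\mathbb EX\ge\mathbb P(\mathcal E)\kappa n/2$, and the claim follows.

For (i), note that $Y_t$ falls by at most one per step, so $H\le(n-Y_1)^+$. Also, $X>0$ forces $Y_{n+1}\ge b-1-n\ge n$. Therefore
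$$X+(Y_{n+1}-n)^+=(X+Y_{n+1}-n)^+\le(N_n-n)^++(Y_1-n)^+.$$
Stationarity gives $n\ell\le\mathbb E(N_n-n)^+$.

Put $\eta=(1-\rho)/2$ and $Z_n=N_n-\mathbb E[N_n\mid J]$. Then
$$(N_n-n)^+\le(Z_n-\eta n)^++(\lambda LG_n-\eta n)^+.$$
Given $J$, the arrival counts are independent and stochastically dominated by a Poisson variable of mean $\lambda L$. Thus $\mathbb Ee^{\theta Z_n}\le e^{Cn\theta^2}$ for $0<\theta\le1$, and the first term has exponentially small mean. The second term has mean at most $\lambda Ln\,\mathbb P(G_n\ge\delta n)$, where $\delta=\eta/(\lambda L)$. ∎

## 3. Main Result

For $r\ge2$ and $k\ge1$ write
$$d=2\lfloor r/2\rfloor,\qquad\alpha=\frac{d-1}{1-d^{-k}}.$$

**Theorem 1.** *Fix $\lambda$ and a reference model as in Section 2.*

(a) *For every $m$ there is $C$ such that $\Phi(b)\le Cb^{-\alpha}$ for all $b$ and all models in $\mathcal C(r,m,k)$.*

(b) *Assume (A) or (B), and let $m\ge(2r+2)^{k+1}m^\circ$, where $m^\circ$ is the number of reference states. There is $c>0$ such that, for every sufficiently large $b$, some model in $\mathcal C(r,m,k)$ has $\Phi(b)\ge cb^{-\alpha}$. Under (B), its transition matrix can be taken nonsingular.*

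*The constants depend only on $\lambda,r,m,k$ and the reference.*

For comparison, we transfer the known bounds of [6, 14, 16] to the queue.

**Theorem 2.** *Fix $\lambda$ and a reference model as in Section 2, satisfying (A) or (B). The supremum of $\Phi(b)$ over all models that agree with the reference to order $r$, with any number of states, is $\Theta(b^{-d/2})$.*

### 3.1 The upper bound

Write $D=I-T$. Norms of functions of the state are taken in $L^p(\pi)$, where $T$ is a contraction, and products of functions are pointwise. We call the moduli of the eigenvalues of $D$ *rates*. A number $s>0$ is *regular* if no rate lies in $(s/2,2s)$. For regular $s$ define the real matrices
$$\Pi_s=\frac1{2\pi i}\oint_{|\zeta|=s}(\zeta-D)^{-1}d\zeta,\qquad R_s=-\frac1{2\pi i}\oint_{|\zeta|=s}(\zeta-D)^{-1}\frac{d\zeta}{\zeta}.$$
The first is the spectral projection for the rates below $s$. Both commute with $T$, and $\pi\Pi_s=\pi$ and $DR_s=I-\Pi_s$.

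**Lemma 2.** *There is $C_0\geq1$, depending only on $m$, such that for regular $s$ and $1\le p\le\infty$,*
$$\|\Pi_s\|_p\le C_0,\qquad\|D\Pi_s\|_p\le C_0s,\qquad\|R_s\|_p\le C_0/s.$$

*Proof.* Let $\zeta_i$ be the eigenvalues of $D$, with multiplicity. For $t>0$ we have $\|(t+D)^{-1}\|_p\le1/t$. Hence, on the segment $[-2s,-s]$, the adjugate of $\zeta-D$ has norm at most $s^{-1}\prod_i(2s+|\zeta_i|)$.

The adjugate is a polynomial of degree less than $m$. Lagrange interpolation at $m$ equally spaced points of the segment extends this bound to $|\zeta|=s$, up to a factor depending on $m$. On that circle, regularity gives $|\zeta-\zeta_i|\ge(2s+|\zeta_i|)/5$. So $\|(\zeta-D)^{-1}\|_p\le C/s$ there. Integrating against $1$, $\zeta$ and $1/\zeta$ gives the three bounds. ∎

The next lemma says that a near-martingale with few possible values has small total variation. Its proof uses the discrete form of Tanaka's formula.

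**Lemma 3.** *Let $y$ be a real function of the state and let $1<p<\infty$. Put $\Delta_t=y(J_{t+1})-y(J_t)$. Then*
$$\Big\|\max_{0\le t\le N}|y(J_t)|\Big\|_p+\Big\|\sum_{t=0}^{N-1}|\Delta_t|\Big\|_p\le C_{m,p}\big(\|y\|_p+N\|Dy\|_p\big).$$

*Proof.* The process $M_t=y(J_t)+\sum_{s<t}Dy(J_s)$ is a martingale with $\|M_N\|_p\le\|y\|_p+N\|Dy\|_p$. Doob's maximal inequality bounds the first term.

For each value $v$ of $y$, convexity gives, with $\operatorname{sgn}0=0$,
$$|\Delta_t|\,1_{\{y(J_t)=v\}}\le|y(J_{t+1})-v|-|y(J_t)-v|-\operatorname{sgn}(y(J_t)-v)\Delta_t.$$
The sum of the right side over $t<N$ is at most
$$|y(J_N)-y(J_0)|+\sum_{t<N}|Dy(J_t)|+\Big|\sum_{t<N}\operatorname{sgn}(y(J_t)-v)(M_{t+1}-M_t)\Big|.$$
Burkholder's theorem [7] states that a martingale transform with predictable multipliers in $[-1,1]$ has $L^p$ norm at most $C_p\|M_N\|_p$. Summing over the at most $m$ values $v$ finishes the proof. ∎

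We now use agreement to order $r$. It forces the slow part of $g$ to be controlled by the fast part.

**Lemma 4.** *There are $\Lambda,C\geq1$, depending only on $m$ and $d$, with the following property. Let $a\le\beta$ and $a'\ge\Lambda a$ be regular, with $\Pi_a=\Pi_{a'}=\Pi$. Put $u=\Pi g$, and let $g-u=Dh$ with $h$ real. If the model agrees with the reference to order $r$, then*
$$\|u\|_d\le Ca\,\|h^*\|_d,\qquad\text{where } h^*=\max_{0\le t\le\lceil1/a\rceil}|h(J_t)|.$$

*Proof.* The constants in this proof do not depend on $\Lambda$, which is chosen last. Define $y_1=u$ and $y_{j+1}=\Pi(gy_j)$. We show that $y_d$ has mean zero, but would be close to $u^d$ if the lemma failed.

*Step 1: $\pi y_d=0$.* Let $\Gamma=\operatorname{diag}(g)$. For $n_i\ge1$, the number
$$\pi\Gamma T^{n_1}\Gamma\cdots\Gamma T^{n_{d-1}}g$$
is the mean of a product of $d$ variables $(S_t-\mu)/L$ at distinct times. It therefore equals the corresponding number for the reference. By linearity, this remains true when each power of $T$ is replaced by $\psi(T)$, for any polynomial with $\psi(0)=0$.

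By Hermite interpolation, choose $\psi$ equal to $1$ at the eigenvalues $z$ of $T$ with $|1-z|<a$, and equal to $0$ at zero and at all other eigenvalues of $T$ and $T^\circ$. Let sufficiently many derivatives vanish at these points. Since $a\le\beta$, we get $\psi(T)=\Pi$ and $\psi(T^\circ)=\mathbf1\pi^\circ$. Hence $\pi y_d=(\pi^\circ g^\circ)^d=0$.

*Step 2: multiplication by the fast part.* Let $1\le j<d$ and let $y$ be real with $\Pi y=y$. We claim that
$$\|\Pi(y\,Dh)\|_{d/(j+1)}\le Ca\,\|h^*\|_d\,\|y\|_{d/j}.\tag{1}$$
Put $N=\lceil1/(2C_0a)\rceil$ and $A=N^{-1}\sum_{t<N}T^t$. On the range of $\Pi$, the norm of $I-A$ is at most $(N-1)C_0a\le1/2$. So for every $f$ and $p$,
$$\|\Pi f\|_p\le2\|\Pi Af\|_p\le2C_0\|Af\|_p.$$

For $f=y\,Dh$, the variable $N\,Af(J_0)$ is the conditional mean, given $J_0$, of
$$\sum_{t<N}y(J_t)\big(h(J_t)-h(J_{t+1})\big).$$
By summation by parts, this sum has modulus at most $h^*\big(|y(J_0)|+|y(J_N)|+\sum_{t<N}|\Delta_t|\big)$. Now (1) follows from Hölder's inequality and Lemma 3, since $d/j>1$ and $N\|Dy\|_{d/j}\le C\|y\|_{d/j}$.

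*Step 3: powers of $u$ are almost slow.* We claim that for $2\le j\le d$,
$$\|(I-\Pi)(u^j)\|_{d/j}\le C\Lambda^{-1/d}\|u\|_d^j.\tag{2}$$
The matrix $Q=a'(a'+D)^{-1}$ is stochastic and preserves $\pi$. It satisfies
$$I-\Pi=(a'R_{a'}+I-\Pi)(I-Q),\qquad u-Qu=QDu/a'.$$
Let $X,X'$ be the values of $u$ before and after one stationary step of $Q$. The first identity bounds the left side of (2) by
$$C\|X^j-X'^j\|_{d/j}\le C\|X-X'\|_d\,\|u\|_d^{j-1}.$$
Since $d$ is even, $(1+t)^d-1-dt\ge c_dt^d$ for all real $t$, with $c_d>0$. By homogeneity,
$$c_d(X'-X)^d\le X'^d-X^d-dX^{d-1}(X'-X).$$
Taking means and using the second identity, we obtain
$$\|X-X'\|_d^d\le C\|u\|_d^{d-1}\|u-Qu\|_d\le C\Lambda^{-1}\|u\|_d^d.$$
This proves (2).

*Step 4.* We may assume that $U=\|u\|_d>0$. Put $\eta=\Lambda^{-1/d}+a\|h^*\|_d/U$. We have
$$y_{j+1}-u^{j+1}=\Pi\big(u(y_j-u^j)\big)+\Pi(y_jDh)-(I-\Pi)(u^{j+1}).$$
If $\eta\le1$, induction using (1), (2) and Hölder's inequality gives $\|y_j-u^j\|_{d/j}\le C_1\eta U^j$ for $j\le d$, with some $C_1\ge1$. By Step 1,
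$$U^d=\pi(u^d-y_d)\le C_1\eta U^d.$$
So in all cases $\eta\ge1/C_1$. The choice $\Lambda=(2C_1)^d$ gives $U\le2C_1a\|h^*\|_d$. ∎

**Lemma 5.** *Let $h$ be real and $v=Dh$. Suppose that $\|v\|_\infty\le M$ and $\|h\|_\infty\le M\tau$, where $M,\tau\ge1$. Then for $\delta>0$,*
$$\mathbb P\Big(\sum_{t=1}^nv(J_t)\ge\delta n\Big)\le C\|v\|_d^d\,e^{-cn/\tau},$$
*where $c,C>0$ depend only on $M,\delta,d$.*

*Proof.* We first bound this probability by $Ce^{-cn/\tau}$ from any initial state. Cut time into blocks of length $w=\lceil8M\tau/\delta\rceil$. A block sum has modulus at most $Mw$. Its conditional mean given the past is a value of $Th-T^{w+1}h$, hence at most $\delta w/4$. If $n\ge4Mw/\delta$, the last incomplete block contributes at most $\delta n/4$, and Azuma's inequality [4] gives the bound $\exp(-\delta^2n/(32M^2w))$. Smaller $n$ are absorbed in $C$.

Return to the stationary chain. By the Jensen and Markov inequalities, the average of $v$ over any given interval is at least $\delta/2$ with probability at most $(2/\delta)^d\|v\|_d^d$. This proves the lemma for $n\le8M\tau/\delta$.

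For larger $n$, cut time into at most $1+n/\tau$ intervals of length at most $2\tau$. On the event in question, there is a first interval with average at least $\delta/2$. The sum up to its end is at most $\delta n/2+2M\tau\le3\delta n/4$. The remaining terms thus sum to at least $\delta n/4$, and there are at least $\delta n/(4M)$ of them. By the Markov property and the first paragraph, applied with $\delta/4$, this has conditional probability at most $Ce^{-cn/\tau}$. Sum over the intervals, and decrease $c$ to absorb the factor $1+n/\tau$. ∎

*Proof of Theorem 1(a).* List $\beta$ and the distinct rates in $(0,\beta)$ in decreasing order. Cut the list wherever the ratio of two neighbours is at least $4\Lambda$. This gives groups numbered $0,\dots,l$, with $l\le k$. Put $a_0=1$ and
$$a_j=2\max(\text{group }j)\quad(1\le j\le l),\qquad a_j'=\tfrac12\min(\text{group }j-1)\quad(1\le j\le l+1).$$
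The displayed numbers are regular. Each pair $a_j,a_j'$ with $1\le j\le l$ satisfies the assumptions of Lemma 4. Also, $a'_{j+1}\ge ca_j$ for $0\le j\le l$.

Put $u_0=g$, $u_j=\Pi_{a'_j}g$ and $h_j=R_{a'_{j+1}}u_j$. Then $u_{l+1}=0$ and $u_j-u_{j+1}=Dh_j$. Lemma 2 gives, for every $p$,
$$\|u_j\|_\infty\le C,\qquad\|h_j\|_p\le C\|u_j\|_p/a_j,\qquad\|Dh_j\|_p\le C\|u_j\|_p.\tag{3}$$

Let $w_j=a_j^{1/d-1}\|u_j\|_d$. Fix $1\le s\le j\le l$, and apply Lemma 4 to $u_j$ with $h=h_0+\dots+h_{j-1}$. The terms $h_i$ with $i<s$ are uniformly bounded by $C/a_{s-1}$.

For $s\le i<j$, cover $[0,\lceil1/a_j\rceil]$ by at most $3a_i/a_j$ windows of length $\lceil1/a_i\rceil$. By Lemma 3 and (3), the maximum of $|h_i(J_t)|$ over one window has $L^d$ norm at most $C\|u_i\|_d/a_i$. The maximum over all windows therefore has norm at most
$$C(a_i/a_j)^{1/d}\|u_i\|_d/a_i=Ca_j^{-1/d}w_i.$$
Lemma 4 now yields
$$w_j\le C\,\frac{a_j^{1/d}}{a_{s-1}}+C\sum_{s\le i<j}w_i.$$
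By induction on $j\ge s$, we get $w_j^d\le Ca_s/a_{s-1}^d$ for every $1\le s\le j$.

Next we choose the best $s$. We have
$$\prod_{s=1}^j\big(a_s/a_{s-1}^d\big)^{d^{j-s}}=a_j,$$
and the exponents sum to $(d^j-1)/(d-1)$. Since $a_j\le1$ and $j\le k$, one of the ratios is at most $a_j^{(d-1)/(d^k-1)}$. Hence
$$\|u_j\|_d^d=a_j^{d-1}w_j^d\le Ca_j^\alpha.\tag{4}$$
This holds trivially for $j=0$ as well.

Finally, $g=\sum_{j=0}^lDh_j$. Apply Lemma 5 to each term, with $\tau=1/a_j$ and threshold $\delta/(k+1)$. By (3) and (4),
$$\mathbb P(G_n\ge\delta n)\le C\sum_{j=0}^la_j^\alpha e^{-cna_j}\le Cn^{-\alpha}.\tag{5}$$
Lemma 1(i) completes the proof. ∎

### 3.2 The extremal server

**Lemma 6.** *Fix $r\ge2$, $k\ge1$ and $0<\sigma<1$. There is $c>0$ such that, for all large $n$, there are a stationary irreducible chain $\omega_t$ and a function $f$ with values in $[-\sigma,1]$ satisfying the following.*

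1. *The chain has at most $(2r+2)^{k+1}$ states. Its eigenvalues lie in $[0,1]$, and at most $k$ distinct ones lie in $(0,1)$.*
2. *$\mathbb E[f(\omega_{t_1})\cdots f(\omega_{t_l})]=0$ for $1\le l\le r$ and $t_1<\dots<t_l$.*
3. *The event $\mathcal E=\{f(\omega_t)\ge1-\sigma\text{ for }1\le t\le n\}$ has probability at least $cn^{-\alpha}$.*

The idea is to cancel a rare burst by allowing a small signed error $q$ in the probabilities. We then repeatedly slow the chain down and move the error into its transitions, at the price of a new error of order $q^{1/d}$. Signed matrix representations of this kind are familiar from rational arrival processes [3].

*Proof.* Let $\mathcal P$ be the space of real polynomials in $x$ of degree at most $r$, with a fixed norm. Put $\xi=\sigma/(2k)$. Let $\Xi$ consist of $r+1$ equally spaced points from $-\xi$ to $\xi$, and let $\tilde\varphi(x)$ be the average of $\varphi$ over $x+\Xi$. All objects depend on a small parameter $q_0$. The $O(\cdot)$ terms are uniform as $q_0\to0$ and over $\varphi$ in the unit ball of $\mathcal P$.

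A *null source* is a linear map $M$ from $\mathcal P$ to real square matrices such that $M(1)$ is irreducible and stochastic, with stationary vector $\pi$, and
$$\pi M(x^{l_1})\cdots M(x^{l_t})\mathbf1=0\quad\text{whenever }l_i\ge0,\ \ 1\le l_1+\dots+l_t\le r.\tag{6}$$
It has *defect $q$* if
$$M(\varphi)_{ij}=\sum_{s\in A_j}p_{ij}(s)\varphi(s)+1_{\{i=j\}}\theta_j\big(\varphi(v_j)+e_j(\varphi)\big).\tag{7}$$
Here $A_j$ is a set of at most $r+1$ real *atoms*, $p_{ij}(s)\ge0$ and $\theta_j=1-O(q)$. The number $v_j=O(1)$ is the *value* of state $j$. The linear functional $e_j$ satisfies $e_j(1)=0$ and $e_j=O(q)$.

*Starting point.* Take one state and $M(\varphi)=\varphi(0)$. This is a null source. It has defect $q_0$, with value $0$ and atom $1$, because
$$\varphi(0)=q_0\varphi(1)+(1-q_0)\Big(\varphi(0)+\frac{q_0}{1-q_0}\big(\varphi(0)-\varphi(1)\big)\Big).$$

*Refinement.* Given a null source of defect $q$, put $\varepsilon=q^{1/d}$. In four steps we build one of defect $q'=K\varepsilon$, where $K$ is a large constant.

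*Step 1: odd orders.* If $r$ is odd, we arrange that $e_j((x-v_j)^r)=0$. Call this number $t$, and put $p=|t|/\xi^r=O(q)$ and $s=v_j+\xi\operatorname{sgn}t$. Add the weight $\theta_jp$ to the diagonal entry at the atom $s$. Replace $\theta_j$ by $\theta_j(1-p)$, and replace $e_j(\varphi)$ by
$$\frac{e_j(\varphi)-p\big(\varphi(s)-\varphi(v_j)\big)}{1-p}.$$
This leaves $M$ unchanged and has the desired effect. The starting source gains at most one atom. Later sources will have $A_j=v_j+\Xi$, so they gain none.

*Step 2: a matrix for each error.* The numbers $c_l=\varepsilon^{-l}e_j((x-v_j)^l)$, $1\le l\le r$, are now $O(1)$. Let $\nu$ be the uniform probability row vector of length $r+1$. Fix a basis $z_1,\dots,z_r$ of its kernel. Define a matrix $Z_j$ by the successive images
$$\mathbf1\mapsto z_1+c_1\mathbf1\mapsto\dots\mapsto z_r+c_r\mathbf1\mapsto0.$$
Its entries are $O(1)$, and $\nu Z_j^l\mathbf1=c_l$. So $B_j=v_jI+\varepsilon Z_j$ satisfies
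$$\nu\varphi(B_j)\mathbf1=\varphi(v_j)+e_j(\varphi),\qquad\varphi(B_j)=\varphi(v_j)I+O(\varepsilon).\tag{8}$$

*Step 3: the new source.* Give each state $j$ at most $2r+2$ children. There is one child of value $s$ for each atom $s\in A_j$ with some $p_{ij}(s)>0$. There is also a *block* of $r+1$ children of value $v_j$. Define three matrices.

* $V$ leads from an old state $i$ to the atom child $s$ of $j$ with probability $p_{ij}(s)$. It leads to each member of the block of $i$ with probability $\theta_i/(r+1)$.
* $W$ sends each child to its parent.
* $B$ is block diagonal, with entry $s$ at an atom child $s$ and with $B_j$ on the block of $j$.

By (7) and (8), $M(\varphi)=V\varphi(B)W$. The matrix $P=WV$ is stochastic with stationary vector $\pi'=\pi V$. It is irreducible because $P^t=WM(1)^{t-1}V$. Set
$$M'(\varphi)=\varphi(B)+q'(P-I)\tilde\varphi(B).\tag{9}$$
Then $M'(1)=(1-q')I+q'P$ is irreducible and stochastic for small $q_0$.

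To check (6) for $M'$, note that
$$\pi'B^{l_1}PB^{l_2}\cdots PB^{l_t}\mathbf1=\pi M(x^{l_1})\cdots M(x^{l_t})\mathbf1.$$
So every word in $B$ and $P$ with between $1$ and $r$ letters $B$ vanishes when placed between $\pi'$ and $\mathbf1$. Expand a product of matrices $M'(x^{l_i})$ with $1\le\sum l_i\le r$. Only the part without $B$ remains. This part is a polynomial in $P$ divisible by $P-I$, since some $l_i>0$. It therefore vanishes too.

*Step 4: positivity.* Let $\omega\ne\omega'$ be children, and let $v$ be the value of $\omega'$. Each row of $P$ is constant on each block, so (8) gives
$$(P\tilde\varphi(B))_{\omega\omega'}=P_{\omega\omega'}\big(\tilde\varphi(v)+O(\varepsilon)\big).$$
The other terms of (9) vanish at this entry unless $\omega$ and $\omega'$ lie in the same block. In that case they are $O(\varepsilon)$, and $P_{\omega\omega'}\ge1/(2r+2)$. Thus
$$M'(\varphi)_{\omega\omega'}=q'P_{\omega\omega'}\big(\tilde\varphi(v)+O(\varepsilon+1/K)\big),$$
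with a constant independent of $K$ as long as $q'\le1$.

Every linear functional on $\mathcal P$ is a unique combination of the evaluations at the points of $v+\Xi$. For $\tilde\varphi(v)$, all coefficients equal $1/(r+1)$. They stay positive under the above perturbation if we fix $K$ large and then take $q_0$ small. So the off-diagonal entries have the form (7).

On the diagonal, $M'(\varphi)_{\omega'\omega'}=\varphi(v)+O(q')$. This has the form (7) with $\theta=M'(1)_{\omega'\omega'}$ and zero atom weights. Hence $M'$ has defect $q'$.

*The chain.* Refine $k$ times, obtaining defects $q_j=K_jq_{j-1}^{1/d}$. For the last source $M$, form the children once more, but replace the block of $j$ by a single child of weight $\theta_j$ and value $v_j+e_j(x)$. Let $f_0$ be the value function of these children, let $B=\operatorname{diag}(f_0)$, and let $\omega_t$ have transition matrix $WV$.

We still have $M(1)=VW$ and $M(x)=VBW$. So (6), with all $l_i\in\{0,1\}$, gives property 2 for $f_0$.

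The matrices $WV$ and $VW$ have the same nonzero eigenvalues. A refinement therefore maps each eigenvalue $z$ to $1-q'+q'z$ and adds at most the eigenvalue $1-q'$. The last step adds at most $0$. This proves property 1.

Call the first-generation child at the atom $1$ the *burst state*. It has stationary probability $q_0$, and its siblings have values in $[-\xi,\xi]$. For small $q_0$, each of the $k$ later generations changes a value by at most $\xi$. Hence $f=f_0/(1+k\xi)$ takes values in $[-\sigma,1]$, and $f\ge1-\sigma$ on the descendants of the burst state.

At a refinement we have $M'(1)W=W\big((1-q')I+q'M(1)\big)$ and $\pi'W=\pi$. At the last step we have $(WV)W=WM(1)$. So the first-generation ancestor of $\omega_t$ is a stationary Markov chain, which leaves its current state with probability at most
$$q_1\cdots q_k=C\,q_0^{1/d+\dots+1/d^k}=C\,q_0^{1/\alpha}.$$
Choose $q_0$ so that this equals $1/(2n)$. Then $\mathbb P(\mathcal E)\ge q_0/2\ge cn^{-\alpha}$, which is property 3. ∎

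### 3.3 From bursts to losses

*Proof of Theorem 1(b).* Assume (A). Let $U_i$ be $F_i^\circ$ conditioned on a small neighbourhood of the top of its support, so that
$$\rho_1=\lambda\sum_i\pi_i^\circ\int x\,dU_i(x)>1.$$
Choose $\sigma\in(0,1)$ so small that $F_i^\circ\ge\sigma U_i$ as measures for all $i$, and that $\kappa=\sigma\rho+(1-\sigma)\rho_1-1$ is positive.

Apply Lemma 6 with $n=\lceil2b/\kappa\rceil$. Run its chain independently of the reference chain. In state $(i,\omega)$, use the service distribution
$$F_i^\circ+f(\omega)(U_i-F_i^\circ).$$
This is a probability measure because $-\sigma\le f\le1$. The product chain is irreducible because $T^\circ$ is aperiodic. In the joint law of $r$ service times, every term that contains $f$ vanishes by property 2. So the model agrees with the reference to order $r$.

The eigenvalues of the product chain are the numbers $zz'$, where $z$ is an eigenvalue of $T^\circ$ and $z'\in[0,1]$ is one of the auxiliary chain. For $z\ne1$,
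$$|1-zz'|\ge\max\{1-z',\,|1-z|-(1-z')\}\ge\beta.$$
Thus at most $k$ distinct eigenvalues are slow. Finally, $\mathbb E[N_n\mid\mathcal E]\ge(1+\kappa)n$, so Lemma 1(ii) gives $\Phi(b)\ge cb^{-\alpha}$.

Now assume (B), say with $\rho_1=\lambda\int x\,dF_1^\circ(x)>1$. Choose $\sigma\le\pi_1^\circ$ so that $\kappa$, defined as above, is positive, and apply Lemma 6 as before. Attach to the $\omega_t$ conditionally independent labels with laws
$$\pi^\circ+f(\omega_t)(\delta_1-\pi^\circ),$$
where $\delta_1$ is the unit mass at state $1$. By property 2, the labels are $r$-wise independent with law $\pi^\circ$.

The pairs of state and label that have positive probability form an irreducible chain. Its matrix $T_1$ has the same nonzero eigenvalues as the auxiliary chain. Put $T=\gamma I+(1-\gamma)T_1$, and serve with distribution $F_i^\circ$ when the label is $i$.

Given the times at which $T_1$ is applied, any $r$ labels are copies of at most $r$ independent labels. Their joint law is therefore the same as under $T^\circ$. All eigenvalues of $T$ are at least $\gamma$, so $T$ is nonsingular. At most $k$ distinct ones are slow, since $\beta=(1-\gamma)/2$. Holding steps do not decrease the probability that $f\geq1-\sigma$ during the first $n$ services. Lemma 1(ii) applies as before. ∎

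*Proof of Theorem 2.* By Jensen's inequality,
$$\mathbb EG_n^d\le L^{-d}\,\mathbb E\Big(\sum_{t=1}^n(S_t-\mu)\Big)^d.$$
The right side is the same as for the reference. There, a solution of $(I-T^\circ)h=g^\circ$ writes the sum as a martingale with bounded increments plus a bounded term. So the moment is $O(n^{d/2})$. Markov's inequality and Lemma 1(i) give the upper bound.

For the lower bound we use a known fact [6, 14]. For fixed $p\in(0,1)$ and large $N$, there are $N$ bits of mean $p$ that are $r$-wise independent and all equal one with probability at least $cN^{-d/2}$.

We include a short proof. On $\{0,\dots,N\}$, let $Z(j)=(j-Np)/\sqrt N$ and $\chi=\delta_N+((1-p)/p)^r\delta_0$. Then $\int Z^l\,d\chi=O(N^{d/2})$ for $0\le l\le r$, because the two terms cancel when $l=r$ is odd.

Let $\mathrm{Bin}$ be the binomial law with parameters $N,p$. By the central limit theorem, the matrix $\big(\int_{|Z|\le1}Z^{i+j}\,d\mathrm{Bin}\big)_{0\le i,j\le r}$ has a positive definite limit. So there is a function $\psi$, a polynomial in $Z$ times $1_{\{|Z|\le1\}}$, with $\|\psi\|_\infty=O(N^{d/2})$, such that $\psi\,\mathrm{Bin}$ and $\chi$ have equal moments of orders $0,\dots,r$.

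For $q=cN^{-d/2}$ with $c$ small, $(1-q\psi)\mathrm{Bin}+q\chi$ is thus a probability law with the binomial moments up to order $r$. Draw the number of ones from it and place them uniformly at random. This gives the required bits.

Now take $N=2n$ and $p=\sigma/(1+\sigma)$. Concatenate independent blocks of such bits with a uniform phase. The pair formed by the current block and the position in it is a finite irreducible chain. Put $f=1$ at a one and $f=-\sigma$ at a zero. Property 2 of Lemma 6 holds, and $\mathbb P(\mathcal E)\ge cn^{-d/2}$. The constructions in the proof of Theorem 1(b), without the eigenvalue counts, give $\Phi(b)\ge cb^{-d/2}$. ∎

The reference itself has no slow eigenvalues. By (5) with $l=0$, its loss probability is exponentially small. So in the setting of Theorem 1(b), any formula that uses only the $r$-dimensional distributions has absolute error at least $cb^{-\alpha}$ on some model of the class. By part (a), reporting the loss probability of the fitted model attains this order. Under (B), the two indistinguishable models both have nonsingular transition matrices, as required in [15].

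For a one-state reference, singularity cannot be avoided. Pairwise independence gives $\pi(y\,T^ny)=0$ for all $n\ge1$, where $y(i)=F_i(t)-F^\circ(t)$ and $t$ is arbitrary. If $T$ is nonsingular, the Cayley–Hamilton theorem extends this to $n=0$. Then all the $F_i$ coincide and the service times are independent.

## 4. Conclusions and Future Work

We found the order of the largest loss probability that statistics of order $r$ can hide in the $M/SM/1/b$ queue, for bounded service times, load below one, and condition (A) or (B). For every fixed number of states it is $o(b^{-(d-1)})$, and no larger exponent holds for all fixed numbers of states. When the number of states may grow with $b$, it is $\Theta(b^{-d/2})$. In particular, passing from second-order to fourth-order statistics raises the exponent guaranteed for all fixed-size servers from 1 to 3, where the moment bound gives 2.

Our exponent is exact in terms of the number $k$ of slow eigenvalues, but the construction uses exponentially many states in $k$. We have not determined the exponent as a function of $m$ alone. For $r\geq4$, it would also be useful to know how fast $m$ must grow with $b$ before the exponent drops below $d-1$. Unbounded service times and transient characteristics are further natural extensions.
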